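# Universal Approximation for Projection Based Functional Multi-layer Perceptrons: A Moving Average Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conan-Guez and Rossi showed that projection based Functional Multi-Layer Perceptrons (FMLP), with any continuous non polynomial activation function, uniformly approximate every continuous real function on a compact subset of $L^2(\mu)$. We give a short proof of this result under the same hypotheses. It consists of one induction, carried out for all continuous activation functions at once, whose step takes one moving average and one derivative. Beyond elementary analysis, only the Stone–Weierstrass theorem is used. No earlier approximation theorem for neural networks is assumed, and the proof needs neither infinitely differentiable kernels, nor higher derivatives, nor a reduction to one dimension.

## 1 Introduction

Spectra, temperature records and many other observations are naturally described by functions. In Functional Data Analysis [9], such an observation is usually replaced by its projection on a truncated basis. Conan-Guez and Rossi [2] proposed to feed this projection to a Multi-Layer Perceptron (MLP) whose weights are functions, expanded on a second truncated basis. Their main theorem (corollary 1 of [2]) states that this model is a universal approximator on compact subsets of $L^2(\mu)$ whenever the activation function $T$ is continuous and not a polynomial.

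The proof in [2] is brief because it calls on [11], which calls on general theorems of Stinchcombe [12]. Behind those results lies the theorem of Leshno, Lin, Pinkus and Schocken [5] on non polynomial activation functions, where the real difficulty is. The simplest complete route known to us is Ismailov's proof for topological vector spaces [4], which follows [5] and Pinkus [8], completed by the treatment of the projection in [10]. This route first handles a smooth $T$ on the real line and then passes to a continuous $T$ by convolution. It reaches higher dimensions through sums of exponentials, and introduces the projection through two covering arguments.

In this note, we replace all the stages that concern $T$ by one lemma, proved directly on the functional input space. Two of its ingredients come from [5,8]: averages of $T$ are limits of networks, and so are derivatives with respect to a weight. The simplification comes from letting the activation function change during an induction on the degree. A step of this induction needs only one derivative, and a moving average is smooth enough for that. The projection is then handled by moving it from the inputs to the finitely many weights.

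Section 2 recalls the model. Section 3 proves the lemma, from which section 4 deduces the theorem. Section 5 compares the proof with earlier ones.

## 2 Functional MLP

### 2.1 Projection Based Model

Let $\mu$ be a finite positive Borel measure on $\mathbb{R}^d$. We write $\langle w,g\rangle=\int wg\,d\mu$ for the inner product of $L^2(\mu)$. An FMLP with one hidden layer and activation function $T:\mathbb{R}\to\mathbb{R}$ computes

$$H(g)=\sum_{i=1}^{r}a_i\,T\big(b_i+\langle w_i,g\rangle\big), \tag{1}$$

where $a_i,b_i\in\mathbb{R}$ and the weight functions $w_i$ belong to $L^2(\mu)$.

Let $(\phi_i)_{i\ge1}$ and $(\psi_j)_{j\ge1}$ be two arbitrary Hilbert bases of $L^2(\mu)$, and let $\Pi_n$ be the orthogonal projection on $\operatorname{span}(\phi_1,\dots,\phi_n)$. The projection based model of [2] is the map $g\mapsto H(\Pi_n g)$, with all the $w_i$ in $\operatorname{span}(\psi_1,\dots,\psi_p)$.

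### 2.2 Notations

We fix a non empty compact set $K\subset L^2(\mu)$ and denote by $C(K)$ the space of continuous real functions on $K$, with the uniform norm. Let $A\subset C(K)$ be the vector space of the functions

$$u(g)=b+\langle w,g\rangle,$$

where $b\in\mathbb{R}$ and $w$ is a finite linear combination of the $\psi_j$. Note that $A$ contains the constants.

For any continuous $T:\mathbb{R}\to\mathbb{R}$, we write $T(u)$ for $T\circ u$ and we set

$$V(T)=\text{the closure in }C(K)\text{ of }\operatorname{span}\{T(u):u\in A\}.$$

Thus $V(T)$ is the set of functions that can be approximated on $K$ by FMLP based on $T$, with finitely expanded weights and unprojected inputs.

## 3 From Neurons to Products

### 3.1 Two Problems

We want to show that $V(T)$ contains all products of elements of $A$ when $T$ is not a polynomial. The first problem is that a network only adds the outputs of its neurons. Differentiation creates a product, since the derivative of $T(u+tv)$ at $t=0$ is $v\,T'(u)$. The second problem is that $T'$ need not exist anywhere.

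### 3.2 Moving Average Based Solution

We create the factors one at a time, and we average just before differentiating. By convention, an empty product equals $1$, and the only polynomial of degree less than $0$ is the zero polynomial.

**Lemma 1.** *Let $k\ge0$, let $u_1,\dots,u_k\in A$ and let $T:\mathbb{R}\to\mathbb{R}$ be continuous. If $u_1\cdots u_k\notin V(T)$, then $T$ is a polynomial of degree less than $k$.*

*Proof.* We use induction on $k$, for all $T$ at once. The vector space $V(T)$ contains every constant $T(b)$, so $1\notin V(T)$ forces $T=0$. This is the case $k=0$.

Let $k\ge1$. For $h>0$, the moving average

$$T_h(x)=\frac1h\int_x^{x+h}T(s)\,ds$$

has the continuous derivative $T_h'(x)=(T(x+h)-T(x))/h$. For $u,v\in A$ we have

$$T_h(u)=\lim_{N\to\infty}\frac1N\sum_{j=1}^{N}T\Big(u+\frac{jh}{N}\Big),
\qquad
v\,T_h'(u)=\lim_{t\to0}\frac{T_h(u+tv)-T_h(u)}{t}. \tag{2}$$

By the mean value theorem, the last quotient equals $v\,T_h'(u+\theta tv)$, with $\theta\in(0,1)$ depending on $t$ and on the point of $K$. Both limits are therefore uniform on $K$, because $u$ and $v$ are bounded while $T$ and $T_h'$ are uniformly continuous on bounded intervals.

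The first limit gives $T_h(u)\in V(T)$ for every $u\in A$. As $u+tv\in A$, the second one then gives $v\,T_h'(u)\in V(T)$. Multiplication by $v$ is linear and continuous on $C(K)$, hence

$$v\cdot V(T_h')\subset V(T)\qquad\text{for all }v\in A. \tag{3}$$

Assume now that $u_1\cdots u_k\notin V(T)$. By (3) with $v=u_k$, we have $u_1\cdots u_{k-1}\notin V(T_h')$. The induction hypothesis, applied to the activation function $T_h'$, shows that $T_h'$ is a polynomial of degree less than $k-1$. So $T_h$ is a polynomial of degree less than $k$, for every $h>0$. Finally, $T_h\to T$ pointwise as $h\to0$. Passing to the limit in Lagrange's interpolation formula at $k$ fixed nodes shows that $T$ is also a polynomial of degree less than $k$. ∎

## 4 Theoretical Results

### 4.1 Universal Approximation

We use the Stone–Weierstrass theorem [13] in its usual form: if $K$ is a compact Hausdorff space, every subalgebra of $C(K)$ that contains the constants and separates the points of $K$ is dense in $C(K)$.

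The following statement is corollary 1 of [2], with the conclusion given for all large $n$.

**Theorem 1.** *Let $(\phi_i)$ and $(\psi_j)$ be Hilbert bases of $L^2(\mu)$, and let $T:\mathbb{R}\to\mathbb{R}$ be continuous and not a polynomial. For every compact set $K\subset L^2(\mu)$, every continuous $F:K\to\mathbb{R}$ and every $\epsilon>0$, there are positive integers $p$ and $n_0$ and an FMLP $H$ of the form (1), with weight functions in $\operatorname{span}(\psi_1,\dots,\psi_p)$, such that*

$$|H(\Pi_n g)-F(g)|<\epsilon\qquad\text{for all }g\in K\text{ and all }n\ge n_0.$$

*Proof.* The finite products of elements of $A$ span a subalgebra of $C(K)$ that contains the constants. It separates points, because two distinct elements of $K$ differ in some coordinate $\langle\psi_j,\cdot\rangle$. By lemma 1, this subalgebra lies in the closed space $V(T)$, and so $V(T)=C(K)$. We can thus choose $H$ of the form (1) such that $|H-F|<\epsilon/2$ on $K$ and such that its finitely many weights lie in $\operatorname{span}(\psi_1,\dots,\psi_p)$ for some $p$.

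Let $R$ be a bound for $\|g\|_2$ on $K$. As $\Pi_n$ is self-adjoint, we have for every $g\in K$

$$|\langle w_i,\Pi_n g\rangle-\langle w_i,g\rangle|=|\langle \Pi_n w_i-w_i,\,g\rangle|\le R\,\|\Pi_n w_i-w_i\|_2. \tag{4}$$

The right hand side does not depend on $g$ and tends to $0$ as $n\to\infty$. The two inner products on the left belong to $[-R\|w_i\|_2,\,R\|w_i\|_2]$, on which $T(b_i+\cdot)$ is uniformly continuous. Hence $H\circ\Pi_n\to H$ uniformly on $K$. It remains to choose $n_0$ such that $|H\circ\Pi_n-H|<\epsilon/2$ on $K$ for all $n\ge n_0$. ∎

### 4.2 Related Settings

The same proof covers some variants of the theorem.

*Other projections.* We used only that the $\Pi_n$ are orthogonal projections with $\Pi_nw\to w$ for every $w\in L^2(\mu)$. Their ranges need not be nested, and the finiteness of $\mu$ played no role. The proof therefore also gives theorem 1 of [10], which is stated for such sequences of projections.

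*Sampled inputs.* Fix $g\in K$ and $n\ge n_0$. Assume that estimates $\hat g_m$, computed from $m$ measurements of $g$, converge almost surely to $\Pi_ng$ in $L^2(\mu)$. Since $H$ is continuous on $L^2(\mu)$, we have almost surely $|H(\hat g_m)-F(g)|<\epsilon$ for all large $m$, as observed in [2].

*Other input spaces.* Lemma 1 uses only that $A$ is a vector subspace of $C(K)$ containing the constants. Taking for $A$ the affine functions on a compact subset of $\mathbb{R}^d$, we recover the density theorem of [5] for continuous non polynomial activation functions.

## 5 Comparison with Earlier Proofs

A fair comparison has to count the work done in quoted results. We therefore compare with the complete route described in the introduction, that is, the four steps of theorem 2.1 of [4] followed by steps one and three of section 6.1 of [10]. (The theorem of [4] also allows the thresholds to be confined to an interval on which $T$ is not a polynomial. Dropping this refinement removes none of its four steps.)

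| Task | Route through [4] and [10] | Present proof |
|---|---|---|
| Cases | smooth $T$ on $\mathbb{R}$, then continuous $T$ on $\mathbb{R}$, then general inputs | one case |
| Smoothing | convolution with $C^\infty$ compactly supported kernels, and an approximate identity made of them | mean value over an interval |
| Derivatives | all orders | first order |
| Passage to functional inputs | approximate $F$ by exponentials, then each exponential by a network | not needed |
| Density theorems | Weierstrass on $\mathbb{R}$, then Stone–Weierstrass on $K$ | Stone–Weierstrass, once |
| Projection | one covering of $K$ for the convergence of $\Pi_n$, another for the continuity of $H$ near $K$ | inequality (4) |

The second covering in the last row has a purpose. The sketch in [2] invokes the uniform continuity of $H$ on $K$, whereas $\Pi_ng$ may fall outside $K$. With inequality (4), this question does not arise.

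Several ideas in our proof are borrowed. The Riemann sums and the difference quotient in (2) are those of [5,8], and the final limit of polynomials of bounded degree appears in [8] and [4]. For smooth activation functions, Mhaskar [6] obtains multivariate monomials directly from mixed derivatives with respect to the weights. The function $T_h$ is the classical Steklov mean, and lowering a degree by taking differences is the idea behind Fréchet's characterization of polynomials. The Stone–Weierstrass theorem was already applied to networks in [3].

What we have not seen elsewhere is the induction over activation functions based on inclusion (3). If it is unrolled, this induction smooths $T$ by $k$ successive averages. However, no property of the resulting kernel or of its higher derivatives ever has to be stated or checked.

Other elementary approaches are either longer or prove a different statement. Chong [1] treats continuous non polynomial activation functions on $\mathbb{R}^d$ by means of generalized Wronskians, Vandermonde matrices and best polynomial approximants. Monico [7] needs three hidden layers and a sigmoidal activation function. Sung [14] needs two hidden layers and a sigmoidal or ReLU activation function.

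## 6 Conclusion

We have proved the universal approximation property of projection based FMLP on compact subsets of $L^2(\mu)$, for every continuous non polynomial activation function and every pair of Hilbert bases. The proof rests on inclusion (3): whatever can be approximated with a difference of $T$ can, after multiplication by an affine form, be approximated with $T$ itself. Like the original theorem, the result is qualitative and gives no bound on $n$, on $p$ or on the number of neurons. The consistency of parameter estimation, which [2] summarizes from a separate report, is a different question and has not been considered here.
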